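# Learning Markov Decision Processes with Repeated Stages under Fully Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under fully bandit feedback, an agent submits a policy for an episodic Markov Decision Process (MDP) and sees only the total reward. Zhuo, Gupta and Nagarajan showed that regret is then exponential in the horizon $H$, using instances that hide a new secret in every stage. We determine how much of this dependence survives when stages repeat. Consider MDPs with width $k$ and $A$ actions whose stages are of $m\ge2$ types, arranged in a known order. For width at least a large constant times $\log A$, long horizons and $T=\mathrm{poly}(H)$ episodes, the minimax regret is
$$(\log H)^{\Theta(mk^3A)}\sqrt T .$$
So the dependence on $H$ drops from exponential to polylogarithmic. However, its degree is *cubic* in the width, a factor $k$ more than the number of unknown parameters. For moderate horizons we obtain the rate $H^{\Theta(mk^2A)}\sqrt T$. Both directions rest on a connection to the coin problem for branching programs. For ordered MDPs with fixed $m$ and $A$, the factor $H^{\Theta(k)}$ of Zhuo et al. becomes $(\log H)^{\Theta(k)}$. This last lower bound holds even for time-homogeneous MDPs.

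## 1 Introduction

An episodic MDP models a sequence of $H$ decisions under uncertainty. In reinforcement learning its transitions and rewards are unknown, and an agent tries to minimize its regret against the optimal policy over $T$ episodes. The difficulty of this task depends on what the agent observes. Zhuo, Gupta and Nagarajan (2026) introduced *fully bandit* feedback, which reveals one number per episode: the total reward. For $k$ states per stage and $A$ actions, they proved that the regret lies between roughly $A^{H/2}\sqrt T$ and $(Ak)^H\sqrt T$. For *ordered* MDPs, which model selection under a capacity constraint, they obtained roughly $(HA)^{\Theta(k)}\sqrt T$.

In their hard instances, the agent does not know which stages behave alike. Long horizons, however, usually arise by repetition. A seller may face many identically distributed customers, or a system may follow a calendar of weekdays and holidays. The number of unknowns then stays fixed as $H$ grows. For time-homogeneous MDPs with observed trajectories, the horizon is known to disappear from the regret altogether.

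We ask how far the bounds of Zhuo et al. can be improved in such problems. We assume that the stages have $m$ types and that their order is known. The case $m=1$ is the time-homogeneous MDP, and giving each stage its own type recovers the general model. Define
$$d=mk^2A,\qquad \Lambda=\min\{H,\ (\log H)^k\log T\}. \tag{1}$$
Here $d$ is the number of transition probabilities. Our results are as follows.

1. *(Repeated Stages)* Regret $\Lambda^{O(d)}\sqrt{T\log T}$ is achievable (Theorem 3.1). For fixed $m,k,A$, this is polylogarithmic in $H$.

2. *(Lower Bound)* Our main result is a matching lower bound of $\Omega(\min\{T,\Lambda^{\Omega(d)}\sqrt T\})$ (Theorem 4.1). It holds for all $m\ge2$ and all $T$, provided that $k\ge C\log A$ and either $d^C\le H\le2^k$ or $H\ge2^d$, where $C$ is an absolute constant. In the first range, the factor multiplying $\sqrt T$ is $H^{\Theta(mk^2A)}$. In the second, for $T=\mathrm{poly}(H)$, it is $(\log H)^{\Theta(mk^3A)}$.

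3. *(Ordered MDPs)* For ordered MDPs, regret $(\log HT)^{O(mkA)}\sqrt T$ is achievable (Theorem 3.5). This covers prophet inequalities, posted pricing and stochastic knapsack with $m$ types of arrivals.

4. *(Lower Bound)* For fixed $k\ge3$ and $A\ge2$, time-homogeneous ordered MDPs with a terminal reward force regret $\Omega(\min\{T,(\log H)^{(k-2)/2}\sqrt T\})$ (Theorem 4.6). In particular, no sublinear regret bound is independent of $H$, even with three levels and two actions.

The cubic exponent has a simple explanation. An MDP of width $k$ can run a small-memory statistical test on one of its own transition probabilities. In $H$ steps, such a test resolves that probability to precision $(\log H)^{-\Theta(k)}$. Our hard instance pays a bonus only if the agent guesses $\Omega(d)$ probabilities to this precision simultaneously. The upper bound shows that no MDP is much more sensitive than this.

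Some questions remain open. For $m=1$ without the ordered property, we only place the degree of $\log H$ between $(k-2)/2$ and $O(k^3A)$. For ordered MDPs, the degree is tight in $k$, but our bounds do not match in $m$ or $A$. Our algorithms certify tightness and are not computationally efficient.

### 1.1 Related Work

The closest work is Zhuo et al. (2026). We know of no later bounds for fully bandit feedback that exploit repeated stages. Efroni, Merlis and Mannor (2021) study aggregate rewards with an observed trajectory, where the regret is polynomial in all parameters.

Jiang and Agarwal (2018) asked whether long horizons make time-homogeneous MDPs harder to learn under standard feedback. Wang, Du, Yang and Kakade (2020) reduced the dependence on $H$ to polylogarithmic. Li, Wang and Yang (2021) and Zhang, Ji and Du (2022) removed it. Zhou, Zhang, Fazel and Du (2026) achieve regret $\widetilde O(\sqrt{kAT}+k^8A^3)$, with logarithmic factors of fixed degree that do not involve $H$. Chen (2026) shows that $O(\sqrt{kAT})$ is impossible, by encoding information in the remaining time. Theorem 4.6 also exploits the remaining time, through a different construction.

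The *coin problem* asks for the smallest bias that a read-once branching program of width $w$ and length $n$ can detect. Brody and Verbin (2010) and Steinberger (2013) showed that the answer is $(\log n)^{-\Theta(w)}$. The detecting programs evaluate AND–OR formulas, using amplification as in Valiant (1984) and Amano (2009). Lemma 4.5 is a version of this known construction. The new parts of our lower bound are the reduction to regret and the embedding that tests $\Omega(d)$ separate coins, even though the agent controls the actions.

Our upper bound uses the Fourier growth theorem of Chattopadhyay, Hatami, Reingold and Tal (2018). The ordered case uses the low numerical rank of the functions $x\mapsto x^n$ on $[0,1]$, a phenomenon also exploited by Hazan, Singh and Zhang (2017).

## 2 Problem Formulation

An MDP has a state $(l,i)$ for each level $l\in[k]$ and stage $i\in[H]$, a known start state in stage 1, and action set $[A]$. Every reward lies in $[0,1]$, and so does the total reward of every execution. Throughout, $k,A\ge2$ and $H,T\ge4$, and $\log$ has base 2. Hidden constants are absolute unless stated otherwise.

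A *schedule* is a sequence $\tau_1,\dots,\tau_{H-1}\in[m]$ of types. At state $(l,i)$ with $i<H$, action $a$ has mean reward $r_{\tau_i}(l,a)$ and leads to $(s,i+1)$ with probability $p_{\tau_i}(s\mid l,a)$. Stage $H$ has its own terminal rewards. We call the MDP *time-homogeneous* if $m=1$.

A deterministic policy $\pi$ assigns an action $\pi_{l,i}$ to every state, and may treat stages of the same type differently. Let $Q_{l,i}(\pi)$ be its probability of visiting $(l,i)$. Let $V(\pi)$ be its expected total reward, and let $\mathsf{Opt}=\max_\pi V(\pi)$.

Following Zhuo et al., an MDP is *ordered* if it starts in level $k$ and has two properties:

- **(O1)** No transition increases the level.
- **(O2)** At each state, the agent knows an ordering of the actions by their probability of staying at the current level.

**Bandit learning setting.** The agent knows $H,k,A,T$ and the schedule, but not the transitions or rewards. In episode $t$ it selects a policy $\pi^t$ and observes the total reward of one execution. Its regret is $\mathbb E\sum_{t\le T}(\mathsf{Opt}-V(\pi^t))$. A randomized policy is a mixture of deterministic ones, so we let the agent randomize and take each $\pi^t$ to be deterministic.

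## 3 Algorithm for MDPs with Repeated Stages

**Theorem 3.1.** *For every schedule with $m$ types, there is an algorithm with regret $\Lambda^{O(d)}\sqrt{T\log T}$ under fully bandit feedback.*

The value of a policy is a polynomial of degree less than $H$ in the $d$ transition probabilities. Treating each monomial as an unknown gives a linear bandit of dimension about $H^d$. To do better, we split the parameter space into polylogarithmically many boxes, on each of which logarithmic degree suffices.

### 3.1 Elimination with Approximate Features

Let $\eta=1/(kHT)$. A class of MDPs has *rank at most $D$* if there are known vectors $\phi_{l,i}(\pi)\in\mathbb R^D$ such that every MDP in the class has a vector $u\in\mathbb R^D$ with
$$|Q_{l,i}(\pi)-\langle u,\phi_{l,i}(\pi)\rangle|\le\eta\qquad\text{for all } l,i,\pi .$$

The next lemma is standard. It combines barycentric spanners (Awerbuch and Kleinberg, 2008) with elimination under misspecification (Lattimore, Szepesvári and Weisz, 2020).

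**Lemma 3.2.** *A class of rank at most $D$ can be learned with regret $O((mkAD)^2\sqrt{T\log T})$.*

*Proof.* The value $V(\pi)$ is a sum of $kH$ terms. Each is a visitation probability times one of the $(m+1)kA$ mean rewards. Take as unknowns the products of a coordinate of $u$ with a mean reward, and add a constant feature. This gives known nonzero vectors $\psi(\pi)$, of dimension $D'=(m+1)kAD+1$, such that $V$ is within $1/T$ of a linear function of $\psi$.

Start with all policies active, and run phases with $\epsilon=1,\frac12,\frac14,\dots$. In each phase, choose active policies $b$ whose vectors form a maximum-volume basis for the span of the active vectors. By Cramer's rule, every active $\pi$ has $\psi(\pi)=\sum_b\alpha_b\psi(b)$ with $|\alpha_b|\le1$. Play each $b$ for $\lceil\epsilon^{-2}\ln T\rceil$ episodes and let $\bar V_b$ be its average reward. Estimate $V(\pi)$ by $\sum_b\alpha_b\bar V_b$. Keep the policies whose estimate is within $6D'\epsilon$ of the largest.

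By Hoeffding's inequality, with probability at least $1-2/T$, every completed average is within its $\epsilon$ of its mean. A completed phase has $\epsilon\ge\sqrt{\ln T/T}\ge1/T$. Its estimates therefore have error at most $D'(\epsilon+1/T)+1/T\le3D'\epsilon$. So an optimal policy survives, and every survivor is within $12D'\epsilon$ of optimal.

It follows that the phase with parameter $\epsilon$ costs $O(D'^2\log T/\epsilon)$. Summing over $\epsilon\ge\frac12\sqrt{\ln T/T}$ proves the lemma. ∎

### 3.2 Regret Analysis

A read-once branching program of width $w$ reads $n$ bits in a fixed order. It has $w$ memory states, and its update rule may depend on the position. For $f:\{\pm1\}^n\to\{0,1\}$, write $f(z)=\sum_{S\subseteq[n]}\hat f(S)\prod_{j\in S}z_j$.

**Theorem 3.3** (Chattopadhyay et al., 2018; see also Forbes and Kelley, 2018, Theorem 3.2). *There is an absolute constant $C_0\ge1$ such that, if $f$ is computed by a read-once branching program of width $w$ and length $n\ge2$, then for all $r\ge1$,*
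$$\sum_{|S|=r}|\hat f(S)|\le(C_0\log n)^{wr}.$$

**Lemma 3.4.** *The MDPs with a given schedule have rank at most $\Lambda^{O(d)}$.*

*Proof.* Each $Q_{l,i}(\pi)$ is a known polynomial of degree less than $H$ in $d$ variables, so the rank is at most $H^d$. We may therefore assume $\Lambda<H$, which implies $k\le H$ and $\log T\le H$.

*Coins.* Represent each distribution $p_\tau(\cdot\mid l,a)$ by $k-1$ coins tossed in order. The next level is the index of the first head, or $k$ if there is none. There are at most $d$ coins in total. Let $\delta$ be a power of two in $[\eta/(4kH),\eta/(2kH)]$, and clip every heads probability to $[\delta,1-\delta]$. An episode has at most $kH$ tosses, so clipping changes each $Q_{l,i}(\pi)$ by at most $\eta/2$.

*Boxes.* Let $b=C'H^2$ for a large integer constant $C'$, and let $n=Hk^2(b+1)$. Let $\rho$ be the largest power of two with $\rho\,(C_0\log n)^{2k+3}\le\frac12$. Then $1/\rho=(\log H)^{O(k)}$. Also $\log\frac1{\rho\delta}=O(H\log\log n)$, which is at most $b$ when $C'$ is large.

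For $t=\delta,2\delta,4\delta,\dots,\frac14$, take the multiples of $\rho t$ in $[t,2t]$. Let $G$ consist of these points and their reflections about $\frac12$. Then $|G|=O(\rho^{-1}\log HT)$, and every point of $G$ is a multiple of $2^{-b}$. Each clipped probability can be written as
$$x=c+\beta\min\{c,1-c\},\qquad c\in G,\quad|\beta|\le\rho. \tag{2}$$

*Simulation.* We simulate a toss of this coin using $b$ ordinary bits followed by one special bit. Read the ordinary bits as an integer $U\in[0,2^b)$.

- If $U<2^{b+1}\min\{c,1-c\}$, the toss is heads exactly when the special bit is $+1$.
- Otherwise, the toss is heads exactly when $c>\frac12$.

If the ordinary bits are uniform and the special bit has mean $\beta$, the probability of heads is (2).

Fix a policy $\pi$, a state $(l,i)$ and the centers $c$ of all coins. Reserve a block of $b+1$ bits for each stage before $i$, each level, and each of the $k-1$ coins that $\pi$ uses there. A branching program reads these blocks in order. It stores the current level and whether the current stage's transition has been made, which takes $2k$ states. It ignores blocks that do not apply, and uses three more states to compare $U$ with its threshold. So the indicator $f$ of visiting $(l,i)$ has width $2k+3$ and, after padding, length $n$.

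*Truncation.* The clipped visitation probability equals $\sum_S\hat f(S)\prod_{j\in S}\mu_j$, where each bit mean $\mu_j$ is zero or one of the offsets $\beta$. Let $R=\lceil\log(2/\eta)\rceil$. By Theorem 3.3, the terms with $|S|>R$ contribute at most $\sum_{r>R}2^{-r}\le\eta/2$.

What remains is a polynomial of degree at most $R$ in the offsets. Its coefficients depend only on $\pi,l,i$ and the centers. Use one coordinate for each pair consisting of a vector of centers and a monomial. Let $\phi_{l,i}(\pi)$ hold the coefficients. Let $u$ hold the monomials at the true centers, and zeros elsewhere. The rank is then at most $|G|^d(R+1)^d=\Lambda^{O(d)}$. ∎

Theorem 3.1 follows from Lemmas 3.2 and 3.4.

### 3.3 Ordered MDPs with Repeated Stages

**Theorem 3.5.** *For every schedule with $m$ types, the MDPs satisfying (O1) can be learned with regret $(\log HT)^{O(mkA)}\sqrt T$.*

*Proof.* Let $d_0=mkA$, and let $x_1,\dots,x_{d_0}$ be the staying probabilities $p_\tau(l\mid l,a)$. At most $H^k$ non-increasing paths lead to a given state. Under a fixed policy, each has probability $\gamma\prod_jx_j^{n_j}$, where $\sum_jn_j<H$ and $\gamma\le1$ is the product of its downward transition probabilities.

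The monomial $\gamma$ is determined by the final level, the set of levels that the path leaves, and the type and action used to leave each. So there are at most $k(1+mA)^k$ such monomials.

Cover $[0,1]$ by the interval $|x-1|\le1/H$ and the intervals $|x-(1-3t)|\le t$ for $t=\frac14,\frac18,\dots$. At most $\log H+2$ intervals are needed. Let $c_j$ be the center of an interval containing $x_j$. For complex $|z|\le3$ we have $|c_j+z(x_j-c_j)|\le1+3/H$, and hence
$$\Big|\prod_j\big(c_j+z(x_j-c_j)\big)^{n_j}\Big|\le e^3 .$$
By Cauchy's estimate, the degree-$R$ Taylor polynomial of $\prod_jx_j^{n_j}$ at $c$ has error at most $e^33^{-R}$. Some $R=O(k\log H+\log T)$ makes the total error over all paths at most $\eta$.

Use one coordinate for each choice of $\gamma$, centers and Taylor monomial. Since $R/d_0=O(\log HT)$, the rank is at most
$$k(1+mA)^k(\log H+2)^{d_0}\binom{R+d_0}{d_0}=(\log HT)^{O(d_0)}.$$
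Now apply Lemma 3.2. ∎

### 3.4 Applications

Zhuo et al. model the $k$-item prophet inequality, sequential posted pricing and fixed-order stochastic knapsack as ordered MDPs. The level is the remaining capacity, and each stage depends only on the distribution of the corresponding arrival. Suppose that the arrivals follow $m$ unknown distributions in a known order. With the total reward normalized to $[0,1]$, Theorem 3.5 gives regret $(\log HT)^{O(mkA)}\sqrt T$ for all three problems. This is polylogarithmic in the number of arrivals, whereas the earlier bound grows as roughly $H^{2k}$.

## 4 Lower Bounds

We now show that the exponent in Theorem 3.1 is optimal up to a constant factor, already with two types.

**Theorem 4.1.** *There are absolute constants $c_0,C>0$ with the following property. Let $m\ge2$ and $k\ge C\log A$, and suppose that $d^C\le H\le2^k$ or $H\ge2^d$. For every $T$, there is a schedule with $m$ types such that every algorithm has regret at least*
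$$\tfrac1{24}\min\big\{T,\ \Lambda^{c_0d}\sqrt T\big\}$$
*on some MDP with that schedule.*

Both of our lower bounds use the following form of the averaging argument of Auer, Cesa-Bianchi, Freund and Schapire (2002). Fix a schedule, a finite family of transition models indexed by $\theta$, and a set of *good* levels. Let $P_\theta(\pi)$ be the probability that $\pi$ is at a good level in stage $H$, and let $P_\theta^*=\max_\pi P_\theta(\pi)$.

**Lemma 4.2.** *Suppose that $P^*_\theta\ge p_0>0$ for all $\theta$. Suppose also that, for every $\pi$, the average over $\theta$ of $P_\theta(\pi)/P_\theta^*$ is at most $1/N$, where $N\ge4$. Then rewards can be chosen so that every algorithm has regret at least $\frac1{12}\min\{p_0T,\sqrt{NT}\}$ for some $\theta$.*

*Proof.* Let $\epsilon=\frac14\min\{p_0,\sqrt{N/T}\}$ and $f_\theta=P_\theta/P_\theta^*$. Only stage $H$ has rewards. They are $\mathrm{Bern}(\frac12+\epsilon/P_\theta^*)$ at good levels and $\mathrm{Bern}(\frac12)$ elsewhere. So policy $\pi$ yields feedback $\mathrm{Bern}(\frac12+\epsilon f_\theta(\pi))$. The regret is $\epsilon(T-\mathbb E_\theta X_\theta)$, where $X_\theta=\sum_tf_\theta(\pi^t)\in[0,T]$.

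Let instance $0$ have all terminal rewards $\mathrm{Bern}(\frac12)$. For $0\le x\le\frac14$, we have $\mathrm{KL}(\mathrm{Bern}(\frac12),\mathrm{Bern}(\frac12+x))\le4x^2$. The chain rule and $f_\theta^2\le f_\theta$ give $\mathrm{KL}(\Pr_0,\Pr_\theta)\le4\epsilon^2\,\mathbb E_0X_\theta$. By Pinsker's inequality,
$$\mathbb E_\theta X_\theta\le\mathbb E_0X_\theta+T\epsilon\sqrt{2\,\mathbb E_0X_\theta}.$$
The average of $\mathbb E_0X_\theta$ over $\theta$ is at most $T/N$. By Jensen's inequality, the average of $\mathbb E_\theta X_\theta$ is at most $T/4+\sqrt2\,T/4<2T/3$. So some $\theta$ has regret at least $\epsilon T/3$. ∎

### 4.1 Proof of Theorem 4.1

We view the transition kernels as a machine that moves a token, and the schedule as its program. The machine contains $\Omega(d)$ coins of unknown bias. The program asks the policy to guess each bias, and then tests the guess.

**The machine.** Let $w=\lfloor k/60\rfloor$. For large $C$ we have $w\ge3$ and $A\le2^w$. Give each action $a$ a distinct binary code $a_1\cdots a_w$.

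A level is a pair consisting of a *bank* in $\mathbb Z_6$ and one of $10w$ *registers*. Any remaining levels are unreachable. The registers are:

- $w$ *sources* $s\in[w]$;
- $2w$ *tags* $(j,0),(j,1)$ and $2w$ *outputs* $(j,+),(j,-)$, for $j\in[w]$;
- two auxiliary registers $z_0,z_1$ and a failure register $\bot$;
- $5w-3\ge4w$ *cells*.

A *coin* is a tuple $c=(\tau,s,a,j)\in[m-1]\times[w]\times[A]\times[w]$. There are $n=(m-1)Aw^2$ coins, so $n=\Omega(d)$ and $n\le d$. Let $M\ge4$ be an integer chosen later, and set
$$B=2wM,\qquad y_t=2^{t/B-1}.$$
For $0\le t\le M$ we have
$$\tfrac12\le y_t\le\tfrac12+\tfrac1{4w},\qquad y_{t+1}-y_t\ge\tfrac{\ln2}{2B}\ge\tfrac1{6wM}. \tag{3}$$

An instance is a vector $\theta\in[M]^n$, with one entry per coin. A stage of type $m$ advances the bank by one and keeps the register. A stage of type $\tau<m$ keeps the bank and acts on the register as follows. Registers that are not mentioned stay fixed.

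| Bank | Operation |
|---|---|
| 0 | Shift all registers cyclically. |
| 1 | Swap two fixed registers that are adjacent in the cycle. |
| 2 | Send $z_0$ to $z_1$. |
| 3 | Send $z_0$ to $z_1$ with probability $\frac12$. |
| 4 | Send $z_0$ to $z_1$ if the action is 1. |
| 5 | Perform a *draw* at each source. |

In a draw of type $\tau$ at source $s$ under action $a$, the token moves, for each $j\in[w]$,

- to tag $(j,a_j)$ with probability $\frac1{2w}$;
- to output $(j,\pm)$ with probability $\frac1{4w}\pm(y_{\theta_c}-\frac12)$, where $c=(\tau,s,a,j)$.

By (3), this is a probability distribution. Only the draws depend on $\theta$.

**Instructions.** The bank at each stage is determined by the schedule. So the schedule can apply any desired operation within six stages. The shift and the swap generate any permutation of the registers in $O(w^3)$ operations. Conjugating operation 2 by a permutation gives $\mathsf{Move}(u\to v)$, which sends register $u$ to $v$ and fixes all others.

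We build three more instructions. Each starts and ends with the token in a cell or in $\bot$. Each takes $O(w^4)$ stages, and has no effect unless the token starts in cell $u$.

- $\mathsf{Choose}(u\to v)$. Move $u$ to $z_0$ and apply operation 4. Then move $z_1$ to $v$ and $z_0$ to $u$. One action of the policy decides whether the token moves.
- $\mathsf{Fair}(u;v,v')$. Move $u$ to $z_0$ and apply operation 3. Then move $z_1$ to $v$ and $z_0$ to $v'$.
- $\mathsf{Flip}_c(u;v,v')$, for $c=(\tau,s,a,j)$. Move $u$ to source $s$ and apply a draw of type $\tau$. Move $(j,+)$ to $v$ and $(j,-)$ to $v'$. Move every tag $(j',1-a_{j'})$ to $\bot$. Move all other tags and outputs to $z_0$ and apply operation 3. Finally, move $z_1$ to $v$ and $z_0$ to $v'$.

We call the exit to $v$ *heads* and the exit to $v'$ *tails*. During $\mathsf{Flip}_c$, the policy might try to gain by playing an action other than $a$. The tags prevent this.

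**Observation 4.3.** *Under the intended action $a$, $\mathsf{Flip}_c$ gives heads with probability $y_{\theta_c}$ and tails otherwise. Under any other action, neither probability is larger.*

*Proof.* Write $y=y_{\theta_c}$. Under $a$, no tag leading to $\bot$ is reached, and heads has probability $\frac1{4w}+(y-\frac12)+\frac12(1-\frac1{2w})=y$.

Under $a'\ne a$, the two codes differ, so such a tag is reached with probability $\kappa\ge\frac1{2w}$. Let $y'$ be the bias of coin $(\tau,s,a',j)$. By (3), heads has probability $y'-\kappa/2\le\frac12\le y$. Tails has probability $1-y'-\kappa/2\le\frac12-\frac1{4w}\le1-y$. ∎

**The program.** Name three cells $\mathsf{wait}$, $\mathsf{done}$ and $u$. The token starts in $\mathsf{wait}$, in bank 0. For each coin $c$ in turn, run the following block.

1. For $t=1,\dots,M$, run $\mathsf{Choose}(\mathsf{wait}\to u)$ and then $\mathsf{Test}_{c,t}$.
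2. Run $\mathsf{Move}(\mathsf{wait}\to\bot)$ and then $\mathsf{Move}(\mathsf{done}\to\mathsf{wait})$.

Here $\mathsf{Test}_{c,t}$ is a fixed sequence of $\mathsf{Move}$, $\mathsf{Fair}$ and $\mathsf{Flip}_c$ instructions, specified below. It takes a token in $u$ to $\mathsf{done}$ or to $\bot$. It does not affect a token in $\mathsf{wait}$, $\mathsf{done}$ or $\bot$. Let $g(t,x)$ be its probability of taking $u$ to $\mathsf{done}$ when $\theta_c=x$ and the intended actions are played.

We pad the schedule to length $H-1$ with type $m$. The good levels are those with register $\mathsf{wait}$. Note that the schedule does not depend on $\theta$.

**Observation 4.4.** *Suppose that $g(x,x)\ge q>0$ for all $x$, and $g(t,x)\le g(x,x)/M$ for all $t\ne x$. Then Lemma 4.2 applies with $p_0=q^n$ and $N=(M/2)^n$.*

*Proof.* Fix $\pi$. Let $t_c$ be the first index in block $c$ at which $\pi$ chooses to move. If some block has no such index, then $P_\theta(\pi)=0$.

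Otherwise, $P_\theta(\pi)$ is a sum, over the successful sequences of tosses, of products of heads and tails probabilities. By Observation 4.3,
$$P_\theta(\pi)\le\prod_cg(t_c,\theta_c),$$
with equality under the intended actions. Hence $P^*_\theta=\prod_cg(\theta_c,\theta_c)\ge q^n$. For uniform $\theta$, the ratios $g(t_c,\theta_c)/g(\theta_c,\theta_c)$ are independent, and each has mean at most $2/M$. ∎

It remains to make $M$ as large as possible. We use two kinds of test.

**Threshold tests.** These are based on amplification by formulas.

**Lemma 4.5.** *Let $L\ge8$ and $J\ge1$ be integers, and let $0<\zeta\le\frac12$. Let $y\in[\frac12,\frac34]$ and $y+(8/L)^J\le y'\le1$. There is a read-once AND–OR formula of depth $2J+2$, with at most $4^{LJ}\zeta^{-O(1)}$ leaves, that behaves as follows on i.i.d. bits. It accepts with probability at most $\zeta$ if their mean is at most $y$. It accepts with probability at least $1-\zeta$ if their mean is at least $y'$.*

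*Proof.* By monotonicity, it suffices to consider the means $y$ and $y'$. Let $q=y^L\in[2^{-L},\frac12]$, and let $W$ be the least integer with $b:=(1-q)^W\le\frac12$. Then $W\le2^L$ and $b\ge\frac14$. Take the OR of $W$ ANDs of $L$ inputs each. At mean $y$ it accepts with probability $1-b\in[\frac12,\frac34]$.

Let $\delta=\min\{L(y'-y),1\}$. By Bernoulli's inequality,
$$1-(y')^L\le1-(1+\delta)q\le(1-q)^{1+\delta}.$$
So the two acceptance probabilities differ by at least $b-b^{1+\delta}\ge\frac14(1-2^{-\delta})\ge\delta/8$.

Repeat this step $J$ times, each time on independent copies of the previous formula. Each step multiplies the number of leaves by at most $L2^L\le4^L$. Afterwards, the acceptance probabilities satisfy $y\in[\frac12,\frac34]$ and $y'\ge y+\frac18\ge\frac76y$.

Finally, let $K=\lceil\log_{7/6}(2/\zeta^2)\rceil$ and $q=y^K\le\zeta$. Take the OR of $W=\lfloor\zeta/q\rfloor\ge\zeta/(2q)$ ANDs of $K$ copies each. At $y$ it accepts with probability at most $Wq\le\zeta$. At $y'$ it rejects with probability at most $\exp(-2Wq/\zeta^2)\le e^{-1/\zeta}\le\zeta$. This step multiplies the size by at most $K2^K=\zeta^{-O(1)}$. ∎

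The machine can evaluate a formula on flips of $c$, using one scratch cell per layer of gates. We describe the evaluation recursively, with entry $u$, accepting exit $v$ and rejecting exit $v'$.

- A leaf is $\mathsf{Flip}_c(u;v,v')$.
- An AND gate with scratch cell $z$ evaluates each child from $u$ with exits $(z,v')$, followed by $\mathsf{Move}(z\to u)$. It ends with $\mathsf{Move}(u\to v)$.
- An OR gate does the same with exits $(v,z)$, and ends with $\mathsf{Move}(u\to v')$.

This takes $O(1)$ instructions per node.

Given $L\ge8$ and $J\le w$, set
$$M=\Big\lfloor\frac{(L/8)^J}{6w}\Big\rfloor,\qquad\zeta=\frac1{4Mn}. \tag{4}$$
By (3) and Lemma 4.5, for $1\le t\le M+1$ there is a formula $F_t$ that separates $y_{t-1}$ from $y_t$. Let $u'$ be a further cell. The test $\mathsf{Test}_{c,t}$ evaluates $F_t$ from $u$ with exits $(u',\bot)$. It then evaluates $F_{t+1}$ from $u'$ with exits $(\bot,\mathsf{done})$. In total the program uses $2J+6\le4w$ cells.

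If $\theta_c<t$, then $F_t$ accepts with probability at most $\zeta$. If $\theta_c>t$, then $F_{t+1}$ rejects with probability at most $\zeta$. Thus $g(t,x)\le\zeta$ for $t\ne x$, while $g(x,x)\ge1-2\zeta$. Observation 4.4 applies with $p_0\ge\frac12$.

Since $M\le2^{LJ}$ and $n,w\le d$, the program has at most $(d\,2^{LJ})^{C_1}$ stages, for an absolute constant $C_1\ge4$.

**Scoring tests.** When $T$ is very large, a correct guess need only pass with small probability. We can then use a quadratic scoring rule. Let $\mathsf{Test}_{c,t}$ require heads on all of $2tBM$ flips of $c$ and on all of $M(t^2+2B(M-t))$ fair flips. Then
$$\log g(t,x)=2tBM\Big(\frac xB-1\Big)-M\big(t^2+2B(M-t)\big)=M\big(x^2-(t-x)^2-2BM\big).$$
Hence $g(t,x)\le2^{-M}g(x,x)$ for $t\ne x$, and $g(x,x)\ge2^{-4wM^3}$. Observation 4.4 applies with $p_0\ge2^{-d^2M^3}$. After increasing $C_1$ if necessary, this program has at most $(dM)^{C_1}$ stages.

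**Completing the proof of Theorem 4.1.** Take $C$ large compared with $C_1$. Since $d\ge k^2\ge C^2$, we have $H\ge d^C$ in both ranges. Let $\ell=(\log H)/(2C_1)$. If $LJ\le\ell$, the program with threshold tests has at most $d^{C_1}\sqrt H<H$ stages, so it fits.

*Case 1: $d^C\le H\le2^k$.* Use threshold tests with $L=16$ and $J=\lfloor\ell/16\rfloor$. Then $1\le J\le k/128\le w$. By (4) and $48w\le d\le H^{1/C}$,
$$\frac M2\ge\frac{H^{1/(32C_1)}}{48w}\ge H^{1/(64C_1)}.$$
So $N=H^{\Omega(d)}$, while $\Lambda\le H$.

*Case 2: $H\ge2^d$ and $\log T\le(\log H)^k$.* Use threshold tests with $J=w$ and $L=\lfloor\ell/w\rfloor$. Since $w\le\sqrt{\log H}$ and $\log H\ge C^2$, we have $L/8\ge(\log H)^{1/3}$. By (4),
$$\frac M2\ge\frac{(\log H)^{w/3}}{24w}\ge(\log H)^{w/4}.$$
So $N=(\log H)^{\Omega(kd)}$, while $\Lambda\le(\log H)^{2k}$.

*Case 3: $H\ge2^d$ and $\log T>(\log H)^k$.* Let $Z=\min\{H,\log T\}$. Then $Z\ge d^C$ and $\Lambda\le Z^2$. Use scoring tests with $M=\lfloor Z^{1/(2C_1)}\rfloor$. The program has at most $d^{C_1}\sqrt Z<H$ stages, and $N=Z^{\Omega(d)}$. Moreover, $d^2M^3\le\sqrt Z\le\frac14\log T$. This gives $p_0\ge T^{-1/4}$ and $N\le2^{dM}\le T^{1/4}$, so $p_0T\ge\sqrt{NT}$.

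In every case, $N\ge\Lambda^{\Omega(d)}$ and $\min\{p_0T,\sqrt{NT}\}\ge\frac12\min\{T,\sqrt{NT}\}$. Lemma 4.2 now proves the theorem. ∎

**Remark.** When $m=2$, the second type ignores the action, so it can be regarded as one extra action. Thus Theorem 4.1 also applies to a single time-homogeneous kernel with $A+1$ actions, if a known calendar specifies which actions are permitted at each stage.

### 4.2 Time-Homogeneous Ordered MDPs

With one type there is no program to write. The next construction uses the deadline instead. The policy must start each descent at the right distance from the end, and there are about $\log H$ distinguishable distances.

**Theorem 4.6.** *Let $n=k-2\ge1$ and $h=\lfloor\log(H-1)\rfloor-1$, and suppose that*
$$N:=\binom hn\Big(\frac{A-1}{32}\Big)^n\ge4.$$
*Then every algorithm has regret at least $\frac1{12}\min\{16^{-n}T,\sqrt{NT}\}$ on some time-homogeneous ordered MDP.*

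*Proof.* From top to bottom, the levels are $u_0,\dots,u_n,\bot$. The good level is $u_n$, and $\bot$ is absorbing. We call action 1 *waiting*. An instance $\theta$ consists of integers $h\ge e_1>\dots>e_n\ge1$ and actions $a_1,\dots,a_n\in\{2,\dots,A\}$. Let $\lambda_j=2^{-e_j}$.

At level $u_j$, the token survives with probability $\prod_{i\le j}(1-\lambda_i)$ and otherwise falls to $\bot$. A surviving token behaves as follows.

- If $j=n$ or the policy waits, it stays.
- Otherwise, it stays with probability $1-\lambda_{j+1}$. With probability $\lambda_{j+1}$ it descends, to $u_{j+1}$ if the action is $a_{j+1}$ and to $\bot$ if not.

Property (O1) is clear. Waiting maximizes the staying probability and all other actions tie, so (O2) holds as well.

A successful path is specified by its descent stages $0=i_0<i_1<\dots<i_n<H$. Under $\pi$, its probability is
$$\prod_{j=1}^n\mathbf 1\{\pi_{u_{j-1},i_j}=a_j\}\ \lambda_j(1-\lambda_j)^{g_j+H-1-i_j}. \tag{5}$$
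Here $g_j$ counts the stages strictly between $i_{j-1}$ and $i_j$ at which $\pi$ does not wait in level $u_{j-1}$.

*A policy that knows $\theta$.* Let $t_j=2^{e_j}$. In level $u_{j-1}$, play $a_j$ during the stages $H-2t_j\le i<H-t_j$, and wait otherwise. These windows are disjoint and in increasing order. There are $t_j$ choices of $i_j$, and for each the exponent in (5) is $2t_j-1$. Hence
$$P^*_\theta\ge\prod_j(1-1/t_j)^{2t_j-1}\ge16^{-n}.$$

*An arbitrary policy.* Given $i_{j-1}$, let $G$ count the stages strictly between $i_{j-1}$ and $H$ at which $\pi$ does not wait in level $u_{j-1}$. Exactly $G$ pairs $(i_j,a_j)$ make the $j$-th factor of (5) nonzero. For each, the exponent is at least $G-1$. So the sum of this factor over $(i_j,a_j,e_j)$ is zero if $G=0$, and is otherwise at most
$$\sum_{e\ge1}G\,2^{-e}(1-2^{-e})^{G-1}\le2\int_0^1G(1-x)^{G-1}\,dx=2 .$$
The inequality compares term $e$ with the integral over $[2^{-e-1},2^{-e}]$.

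Now drop the constraint $e_1>\dots>e_n$ and sum out the factors in the order $j=n,\dots,1$. This gives $\sum_\theta P_\theta(\pi)\le2^n$. There are $\binom hn(A-1)^n$ instances, so the average of $P_\theta(\pi)/P^*_\theta$ is at most $1/N$. Lemma 4.2 completes the proof. ∎

**Removing the terminal reward.** The horizon-free results in Section 1.1 require the rewards to be identical at all stages. We can meet this requirement with three more levels.

Start from the instance for horizon $H-1$, and add bottom levels $\mathsf{late}\to\mathsf{goal}\to\mathsf{sink}$, with $\mathsf{sink}$ absorbing. The only reward is 1, paid at $\mathsf{goal}$. Choose $\lambda$ with $(1-\lambda)^{H-2}=\frac12$, so that $\lambda\ge1/(2H)$. At every old level, the token exits with probability $\lambda$ and otherwise makes its old transition. An exiting token goes to $\mathsf{late}$, except that from $u_n$ it goes directly to $\mathsf{goal}$ with probability $2\epsilon/(\lambda P_\theta^*)$. This probability is valid whenever $\epsilon\le16^{-n}/(4H)$.

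Every exit by stage $H-2$ is paid. An exit at stage $H-1$ is paid only if it is direct. So the feedback is again $\mathrm{Bern}(\frac12+\epsilon P_\theta(\pi)/P^*_\theta)$, and the proof of Lemma 4.2 applies with $p_0=16^{-n}/H$.

For fixed $k\ge6$ and $A\ge2$, large $H$ and $T=H^3$, the regret is therefore $\Omega((\log H)^{(k-5)/2}\sqrt T)$. Thus, under fully bandit feedback, no bound of the form $F(k,A)\,(\log HT)^{O(1)}\sqrt T$ holds for any function $F$, even when both transitions and rewards are stationary.
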